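\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}

\title{Convergence and false convergence of generalized activity equations for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized activity equations extend the Wilson-Cowan rate equation by retaining the normal ordered cumulants of a neural master equation up to some order $k$. We ask whether they recover the master equation as $k\to\infty$, in a fixed finite network started from Poisson statistics. For arbitrary transition rates that saturate faster than exponentially in the total activity $|n|$, the answer depends on one number: the smallest modulus $R$ reached by a zero of $\zeta\mapsto\langle(1+\zeta)^{|n|}\rangle$. If $R>1$, the predicted distribution converges geometrically to the true one in a weighted norm, and $1/R$ is the optimal ratio. If $R<1$, no subsequence converges to it. Stability and large connectivity do not ensure convergence. For large all-to-all networks with a ramp gain that saturates at a high level, the boundary lies at half the critical coupling. For a step gain we give an example in which every cumulant converges, but the limiting mean activity is wrong. An explicit reweighting of the cumulants restores convergence, uniformly in time, for every network with saturating rates. Finally, for rates that are mixtures of exponentials and satisfy an explicit weak coupling condition, the unweighted equations converge uniformly in time, network size and connectivity.
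\end{abstract}

\section{Introduction}

A rate equation summarizes a neural network by its mean activity (Wilson and Cowan, 1972). Buice, Cowan and Chow (2010) proposed to restore the missing statistics one order at a time. They start from the master equation of Buice and Cowan (2007) and rewrite it as a hierarchy for the normal ordered cumulants, which measure the departure from Poisson statistics. They then cut the hierarchy at a finite order, and argue that the cut is accurate when each neuron has many inputs and the network is far from a bifurcation. In a given network, however, the modeler can adjust neither of these quantities, only the order. The question is then whether raising the order leads to the right answer.

Equilibrium statistical mechanics suggests where to look. The series for a free energy converges up to the nearest complex zero of the partition function (Yang and Lee, 1952), and that zero need not mark a physical transition. The same is true of the cumulant series of a known distribution. A truncated hierarchy is a more delicate object. It is a nonlinear dynamical system, its cumulants are not the true ones, and the error made at the top order feeds back on all the others. We show that the zeros of the true generating function nevertheless decide its convergence.

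We consider finite networks with Poisson initial conditions. For rates that saturate faster than exponentially, Theorem~\ref{th:main} shows that the truncations converge as long as the zeros stay outside the closed unit disc. It gives the optimal rate, and shows that they do not converge to the true distribution once a zero has entered the disc. No weak coupling is assumed. The failure can occur at half the critical coupling (Theorem~\ref{th:half}), and it can take the form of convergence to a wrong answer (Theorem~\ref{th:false}). For the same class of rates it is always cured by a reweighting that does not depend on the network (Theorem~\ref{th:resum}). For a class of smooth gains at weak coupling, the error is bounded independently of the size of the network (Theorem~\ref{th:uniform}).

The accuracy of such closures has mostly been studied at fixed order, as a system size grows or a coupling shrinks (Bressloff, 2009; Grima, 2012; Ocker et al., 2017). Rigorous cumulant bounds of this kind appear in Paul et al.\ (2019), and Kuehn (2016) reviews the closure problem. Unphysical behavior of truncated cumulant equations is documented by Schnoerr et al.\ (2014) and, for phase oscillators, by Goldobin and Dolmatova (2019). The link between zeros and the high order factorial cumulants of a given distribution is used by Kambly et al.\ (2011). Truncating a logarithm in a zero-free region is the basis of the interpolation method of Barvinok (2016). Kozik et al.\ (2015) found that self-consistent diagrammatic series for fermions can converge to a wrong answer. We know of no earlier sharp criterion for the convergence of a cumulant closure of a master equation as its order grows.

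In section~\ref{sec:model} we write the activity equations at every order. Section~\ref{sec:conv} proves the criterion and introduces the reweighting. Section~\ref{sec:large} treats networks of arbitrary size, and section~\ref{sec:all} applies the criterion to all-to-all networks. Two longer computations are left to the appendices.

\section{Activity equations at every order}
\label{sec:model}

Let $n=(n_1,\dots,n_N)$ count the active neurons at $N$ locations, and let $|n|=\sum_i n_i$. With time measured in units of the decay time, the master equation is
\begin{equation}
\frac{dP(n)}{dt}=\sum_i\big[(n_i+1)P(n+e_i)-n_iP(n)+F_i(n-e_i)P(n-e_i)-F_i(n)P(n)\big],
\label{eq:master}
\end{equation}
where $e_i$ is the $i$th unit vector. Throughout, the rates $F_i$ are nonnegative and bounded, and the $n_i(0)$ are independent Poisson variables with means $a_i(0)$.

Write $(1+z)^n=\prod_i(1+z_i)^{n_i}$ and $G(z,t)=\sum_nP(n,t)(1+z)^n$. The normal ordered, or factorial, cumulants are the derivatives at $z=0$ of
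\[
W=\log G=\sum_i a_iz_i+\frac12\sum_{ij}C_{ij}z_iz_j+\frac1{3!}\sum_{ijl}C_{ijl}z_iz_jz_l+\cdots .
\]
The process is dominated by the one with constant rates $\sup F_i$, whose law is Poisson. Hence, with $B=\sum_i\max(a_i(0),\sup F_i)$,
\begin{equation}
|G(z,t)|\le \exp\big(B\max_i|z_i|\big),\qquad P(0,t)\ge e^{-B}\qquad\text{for all }t.
\label{eq:apriori}
\end{equation}
For $H=\sum_nQ(n)(1+z)^n$ put $\hat F_iH=\sum_nF_i(n)Q(n)(1+z)^n$. Let $D=\sum_iz_i\partial_i$, where $\partial_i=\partial/\partial z_i$. Equation (\ref{eq:master}) becomes
\begin{equation}
\partial_tG=\mathcal LG=-DG+\sum_iz_i\hat F_iG .
\label{eq:G}
\end{equation}
Dividing by $G$ and expanding in $z$ gives the exact cumulant hierarchy.

Let $\Pi_k$ take the Taylor polynomial of total degree $k$ at $z=0$. Setting every cumulant of order above $k$ to zero gives the \emph{activity equations of order $k$},
\begin{equation}
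\partial_tW_k=-DW_k+\Pi_k\Big[e^{-W_k}\sum_iz_i\hat F_i\,e^{W_k}\Big],\qquad W_k(z,0)=\sum_ia_i(0)z_i .
\label{eq:closure}
\end{equation}
Here $W_k$ is a polynomial of degree at most $k$ with no constant term. Since $\hat F_i$ acts continuously on entire functions, (\ref{eq:closure}) is a finite system of differential equations with an analytic right hand side, however rough the gain may be. The distribution it predicts is given by
\[
G_k=e^{W_k}=\sum_nP_k(n,t)(1+z)^n .
\]
The $P_k(n,t)$ sum to one but may be negative. Distributions of this form are familiar from Poisson approximation (Kruopis, 1986; Milne and Westcott, 1993).

For $k=1$ we obtain $\dot a_i=-a_i+f_i(a)$, where $f_i(a)$ is the Poisson average of $F_i$. This is the rate equation with the normal ordered gain. The equations for $a_i$ and $C_{ij}$ displayed by Buice, Cowan and Chow (2010) are the leading terms of the case $k=2$. We keep all terms in the retained cumulants.

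Below, $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

\section{Convergence of the Truncated Hierarchy}
\label{sec:conv}

We call the rates \emph{saturating} if there are constants $b_i$ such that
\[
\sup_n|F_i(n)-b_i|\,L^{|n|}<\infty\qquad\text{for every }L>0 .
\]
Examples are $F_i=f(\sum_jw_{ij}n_j+I_i)$ with all $w_{ij}>0$ and with $f$ a step, a bounded ramp or an error function sigmoid. Any rates at all qualify, whatever the signs of the weights, if they are held constant above some level of total activity.

Let $\one=(1,\dots,1)$ and $g(\zeta,t)=G(\zeta\one,t)=\langle(1+\zeta)^{|n(t)|}\rangle$. Define
\[
R(t)=\inf\{|\zeta|:g(\zeta,t)=0\},\qquad R_T=\inf_{0\le t\le T}R(t).
\]
For $H=\sum_nQ(n)(1+z)^n$ let $\|H\|_\delta=\sum_n|Q(n)|\delta^{|n|}$. We measure the error at order $k$ by
\[
\varepsilon_k(\delta,T)=\sup_{0\le t\le T}\sum_n|P_k(n,t)-P(n,t)|\,\delta^{|n|},
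\]
and set it to $\infty$ if (\ref{eq:closure}) has no solution on $[0,T]$. We allow $T=\infty$, meaning all finite times.

\begin{theorem}
\label{th:main}
Let the rates be saturating and let $0<T\le\infty$.
\begin{enumerate}
\item[(a)] If $1<r<R_T$, there is $\delta>0$ such that $\varepsilon_k(\delta,T)\le Cr^{-k}$ for all large $k$. Every cumulant of fixed order has error $O(r^{-k})$, uniformly on $[0,T]$.
\item[(b)] If $R_T\ge1$, then $\liminf_k\varepsilon_k(\delta,T)^{1/k}\ge1/R_T$ for every $\delta>0$.
\item[(c)] If $R_T<1$, then $\liminf_k\varepsilon_k(\delta,T)>0$ for every $\delta>0$.
\end{enumerate}
The constants may depend on the network.
\end{theorem}

The unit disc appears because the equations read the probabilities $P_k(n)$ off the cumulant series at $z=-\one$. The proof rests on the fact that $W_k$ is the truncated logarithm of the solution of a \emph{linear} equation.

\subsection{Reduction to a linear equation}

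Put $S[H]=\sum_iz_i(\hat F_i-b_i)H$. Saturation gives
\begin{equation}
\|S[H]\|_L\le C\|H\|_\delta
\label{eq:smooth}
\end{equation}
for any fixed $L,\delta>0$. Equation (\ref{eq:closure}) takes the form
\begin{equation}
\partial_tW_k=-DW_k+b\cdot z+\Pi_k\big[e^{-W_k}S[G_k]\big].
\label{eq:closureS}
\end{equation}
Given $G_k$, let $H_k$ solve
\begin{equation}
\partial_tH_k=(-D+b\cdot z)H_k+S[G_k],\qquad H_k(\cdot,0)=G(\cdot,0).
\label{eq:H}
\end{equation}
Explicitly, with $U_tH(z)=e^{(1-e^{-t})b\cdot z}H(e^{-t}z)$,
\begin{equation}
H_k(\cdot,t)=U_tG(\cdot,0)+\int_0^tU_{t-s}S[G_k(\cdot,s)]\,ds .
\label{eq:duhamel}
\end{equation}
This is an entire function with $H_k(0,t)=1$. The true $G$ satisfies (\ref{eq:duhamel}) with $G$ in place of both $H_k$ and $G_k$.

Multiplying (\ref{eq:closureS}) by $e^{W_k}$ shows that $e^{W_k}$ solves (\ref{eq:H}) up to terms of degree above $k$. The operator $-D+b\cdot z$ never lowers the degree. Therefore $e^{W_k}$ and $H_k$ agree through degree $k$, that is,
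\begin{equation}
W_k=\Pi_k\log H_k .
\label{eq:key}
\end{equation}
We write $h_k(\zeta,t)=H_k(\zeta\one,t)$ and $w_k(\zeta,t)=W_k(\zeta\one,t)$, so that $w_k=\Pi_k\log h_k$.

\subsection{Zeros and truncation of the hierarchy}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $L=2+2r$. We first establish stability. Subtracting (\ref{eq:G}) from (\ref{eq:H}) gives
\[
\partial_t(H_k-G)=\mathcal L(H_k-G)+S[G_k-H_k].
\]
The source vanishes at $z=0$, so it represents a signed measure of total mass zero.

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose a Markov kernel maps a function $V\ge1$ to at most $V/2+C$, and satisfies a Doeblin minorization on every sublevel set of $V$. Then it contracts measures of mass zero geometrically in the $V$-weighted variation norm. Take $V=L^{|n|}$ and the kernel of (\ref{eq:master}) at time one. By Poisson domination it maps $V$ to at most $C(1+(L-1)/e)^{|n|}$. The sublevel sets are finite, and $n=0$ is reached from every state with positive probability. So $\|e^{t\mathcal L}H\|_L\le Ce^{-ct}\|H\|_L$ whenever $H(0)=0$. With (\ref{eq:smooth}) this gives
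\begin{equation}
\|H_k(\cdot,t)-G(\cdot,t)\|_L\le C\sup_{s\le t}\|G_k(\cdot,s)-H_k(\cdot,s)\|_\delta ,
\label{eq:stab}
\end{equation}
where $C$ does not depend on $t$.

Next we bound the right hand side. By (\ref{eq:apriori}) and the theorems of Montel and Hurwitz, $|g(\zeta,t)|\ge c$ for $|\zeta|\le r$ and $t\le T$. The derivatives of $G$ are locally bounded, uniformly in $t$. So there are $\delta,\eta>0$ such that $\|H_k-G\|_L\le\eta$ implies
\[
|H_k(\zeta y,t)|\ge c/2\qquad\text{for }|\zeta|\le r,\quad\max_i|y_i+1|\le2\delta .
\]
For such $y$, the function $\varphi(\zeta)=\log H_k(\zeta y,t)$ vanishes at $0$ and has bounded derivative. It is thus bounded on $|\zeta|\le r$, and its Taylor coefficients satisfy $|\varphi_m|\le Cr^{-m}$. By (\ref{eq:key}), $W_k(y,t)=\sum_{m\le k}\varphi_m$, while $H_k(y,t)=e^{\varphi(1)}$. Hence $|G_k-H_k|\le Cr^{-k}$ at all these points $y$, and Cauchy's estimate gives $\|G_k-H_k\|_\delta\le Cr^{-k}$.

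By (\ref{eq:stab}), as long as $\|H_k-G\|_L\le\eta$ we have in fact $\|H_k-G\|_L\le Cr^{-k}$. For large $k$ the level $\eta$ is therefore never reached. The coefficients of $W_k$ are polynomials in those of $H_k$. They stay bounded, so the solution exists on $[0,T]$, and each of them has error $O(r^{-k})$. The two bounds together give $\|G_k-G\|_\delta\le Cr^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b) and (c)]
It is enough to consider a subsequence along which $\varepsilon_k=\varepsilon_k(\delta,T)\to0$. Fix $t\le T$ with $R=R(t)<\infty$. By (\ref{eq:smooth}) and (\ref{eq:duhamel}), $h_k-g=O(\varepsilon_k)$ on compact sets.

Choose $r>R$ so that the only zeros of $g$ in $|\zeta|\le r$ have modulus $R$, and take $r<1$ if $R<1$. Let $p\ge1$ be their number, with multiplicity. For large $k$, $h_k$ has $p$ zeros $\zeta_1,\dots,\zeta_p$ in this disc, which tend to those of $g$, and
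\[
\frac{h_k'}{h_k}=\sum_{j=1}^p\frac1{\zeta-\zeta_j}+\chi_k ,
\]
with $\chi_k$ analytic and uniformly bounded on $|\zeta|\le r$. Since $w_k'=\Pi_{k-1}(h_k'/h_k)$, summing geometric series gives
\begin{equation}
\zeta^k\rho_k(\zeta)=\Big(\frac{h_k'}{h_k}-w_k'\Big)+\big(\Pi_{k-1}\chi_k-\chi_k\big),
\qquad\rho_k(\zeta)=\sum_{j=1}^p\frac{\zeta_j^{-k}}{\zeta-\zeta_j}.
\label{eq:rho}
\end{equation}

We evaluate this on the disc $|\zeta+1|\le\eta$, with $\eta$ small. Recall that $g(-1)=P(0,t)>0$. Both $h_k$ and $e^{w_k}$ are within $O(\varepsilon_k)$ of $g$ on the disc of twice that radius, so the first bracket is $O(\varepsilon_k)$. The second is $O((1+\eta)^kr^{-k})$. When $R\ge1$ this is the bound on a Taylor remainder. When $R<1$ it holds for each of the two terms separately. Thus, on the small disc,
\begin{equation}
|\rho_k|\le C(1-\eta)^{-k}\big[\varepsilon_k+(1+\eta)^kr^{-k}\big].
\label{eq:rhobound}
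\end{equation}

Now $\rho_k\prod_j(\zeta-\zeta_j)$ is a polynomial of degree less than $p$, and all norms on such polynomials are equivalent. So (\ref{eq:rhobound}) also holds, with another constant, on the circle $|\zeta|=R+\eta$. The residues of $\zeta^k\rho_k$ inside that circle add up to $p$. Hence
\[
1\le C\Big(\frac{R+\eta}{1-\eta}\Big)^k\Big[\varepsilon_k+\Big(\frac{1+\eta}{r}\Big)^k\Big].
\]
For small $\eta$ the second term contributes $o(1)$, and we obtain $\varepsilon_k\ge c\,((1-\eta)/(R+\eta))^k$. If $R<1$ this contradicts $\varepsilon_k\to0$, which proves (c). Letting $\eta\to0$ and varying $t$ proves (b).
\end{proof}

The criterion can be tested with the two-point correlations alone. On $|\zeta|<R(t)$ the function $\log g$ is analytic, vanishes at $0$, and has real part at most $B|\zeta|$. Carath\'eodory's inequality for its quadratic coefficient gives
\begin{equation}
R(t)\le\frac{4B}{\big|\sum_{ij}C_{ij}(t)\big|}.
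\label{eq:cara}
\end{equation}
Case (c) therefore applies as soon as the summed correlation exceeds $4B$. In a large network both quantities are typically of order $N$, so convergence can fail even though each $C_{ij}$ is of order $1/N$.

Part (c) concerns the predicted distribution. Under a nondegeneracy condition the failure reaches the cumulants themselves. The following is proved in appendix~\ref{app:lock}.

\begin{proposition}
\label{pr:cum}
Let each $F_i-b_i$ have finite support. Suppose that, during some subinterval of $[0,T]$, the zeros of $g$ nearest the origin form one conjugate pair of simple zeros, which lie inside the unit disc and have nonconstant argument. Then there is no subsequence along which (\ref{eq:closure}) is solvable on $[0,T]$ and every cumulant converges uniformly to its true value.
\end{proposition}

\subsection{A reweighted hierarchy}

Although $g$ may vanish inside the unit disc, it is positive on the segment from $0$ to $-1$. We can exploit this by summing the cumulant series with Lindel\"of's method. Let $W_k^{(m)}$ be the part of $W_k$ of degree $m$. For $k\ge2$ we keep equation (\ref{eq:closureS}), but redefine the function that enters its source:
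\begin{equation}
G_k=\exp\Big(\sum_{m=1}^k\gamma_{k,m}W_k^{(m)}\Big),\qquad\gamma_{k,m}=m^{-m/\sqrt{\log k}} .
\label{eq:weights}
\end{equation}
This is again a closed system for the cumulants of order at most $k$.

\begin{theorem}
\label{th:resum}
For every network with saturating rates, the system (\ref{eq:closureS}), (\ref{eq:weights}) has a global solution for all large $k$. Each of its cumulants converges to the true one, uniformly on $[0,\infty)$.
\end{theorem}

\begin{proof}
The derivations of (\ref{eq:key}) and (\ref{eq:stab}) did not use the form of $G_k$. Only the bound on $G_k-H_k$ has to be replaced.

Lindel\"of's theorem states that $1+\sum_{m\ge1}m^{-sm}x^m\to1/(1-x)$ as $s\downarrow0$, locally uniformly on $\mathbb C\setminus[1,\infty)$ (Hardy, 1949, Theorem 32). For $s=1/\sqrt{\log k}$, the terms with $m>k$ are at most $(|x|e^{-\sqrt{\log k}})^m$ in modulus. So the polynomials $q_k(x)=1+\sum_{m=1}^k\gamma_{k,m}x^m$ have the same limit.

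By (\ref{eq:apriori}), $g(-\zeta,t)\ge e^{-B}$ for $\zeta\in[0,1]$. It follows that $|g(-\zeta,t)|\ge c$ on a closed convex neighborhood $\Omega$ of $[0,1]$, uniformly in $t$. We repeat the proof of Theorem~\ref{th:main}(a) with $\Omega$ in place of the disc $|\zeta|\le r$. The function $\varphi$ is now bounded on $\Omega$, and
\[
\sum_{m\le k}\gamma_{k,m}\varphi_m-\varphi(1)=\frac1{2\pi i}\oint_{\partial\Omega}\varphi(\zeta)\Big[q_k(1/\zeta)-\frac1{1-1/\zeta}\Big]\frac{d\zeta}\zeta .
\]
On $\partial\Omega$ the point $1/\zeta$ avoids $[1,\infty)$, so the integral tends to zero uniformly in $\varphi$. The rest of that proof holds with $o(1)$ in place of $Cr^{-k}$.
\end{proof}

The theorem makes no assumption on the rate equation, which may be bistable, oscillatory or exactly critical.

\section{Networks of Arbitrary Size}
\label{sec:large}

For large networks we need an error bound that does not deteriorate with $N$. We return to the unweighted equations (\ref{eq:closure}) and consider rates of the form
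\begin{equation}
F_i(n)=\int\prod_j(1-\theta_j)^{n_j}\,\mu_i(d\theta),
\label{eq:mix}
\end{equation}
where the $\mu_i$ are finite signed measures on $[0,1]^N$. This class includes $1-e^{-s_i}$ and $\tanh s_i$, where $s_i=I_i+\sum_jw_{ij}n_j$ with $w_{ij}\ge0$ and $I_i>0$. It also includes every rate that depends only on which locations are active, with weights of either sign.

For a power series $H=\sum_mH_mz^m$ let $|H|_r=\sum_m|H_m|r^{|m|}$. Write $|\theta|=\sum_j\theta_j$. We call the network \emph{homogeneous} if its rates and initial means are invariant under a transitive group of permutations of the locations, as for a translation invariant field on a torus.

\begin{theorem}
\label{th:uniform}
Let the rates have the form (\ref{eq:mix}). Fix $1<r\le2$ and $A>0$, and put $K=2+(r+1)/(r-1)^2$. Let $\Lambda$ bound all row and column sums of the matrix
\[
J_{ij}=\int\theta_j\,e^{KA|\theta|}\,|\mu_i|(d\theta).
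\]
Put $\kappa=1+r$ if the network is homogeneous and $\kappa=1+2r$ otherwise, and suppose that
\begin{equation}
\max_ia_i(0)+\max_iF_i(0)+\kappa\Lambda A<A .
\label{eq:weak}
\end{equation}
Then (\ref{eq:closure}) has a global solution for every $k\ge1$, and
\[
\sup_{t\ge0}\max_j|\partial_j(W_k-W)|_1\le Ckr^{-k},
\]
where $C$ depends only on $r$, $A$ and $\Lambda$.
\end{theorem}

The left hand side bounds the error in the mean $a_j$ plus the sum over $i$ of the errors in $C_{ij}$. A prescribed accuracy $\eta$ is therefore reached at an order $k=O(\log(1/\eta))$, whatever the number of neurons, the number of inputs per neuron, or the time.

As an example take $F_i=b(1-e^{-s_i})$, and let the row and column sums of $w_{ij}\ge0$ equal $w$. The rate equation with this gain and no input bifurcates at $bw=1$, and we may take $\Lambda=bwe^{KAw}$. For weak input and small initial activity, (\ref{eq:weak}) can be satisfied whenever $bw<1/3$. In a homogeneous network it can be satisfied whenever $bw<1/2$.

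In a fixed network of this class, the absence of zeros is again sufficient, at any coupling.

\begin{proposition}
\label{pr:poly}
Let the rates have the form (\ref{eq:mix}), and let $r>1$ and $T<\infty$. If $G(z,t)\ne0$ whenever $\max_i|z_i|\le r$ and $t\le T$, then $\sup_{t\le T}|W_k-W|_1=O(r^{-k})$.
\end{proposition}

Both statements are proved in appendix~\ref{app:uniform}.

\section{All-to-All Networks, Critical Coupling, and False Limits}
\label{sec:all}

We now take $F_i(n)=f(|n|/N)$. The total activity is then a birth and death process with birth rate $Nf(|n|/N)$.

Our first example is the ramp
\[
f(s)=\min(I+\lambda s,\,M),\qquad I>0,\quad0<\lambda<1 .
\]
The rate equation $\dot a=-a+f(a)$ has a single fixed point, which attracts every solution at rate at least $1-\lambda$. The critical coupling is $\lambda=1$.

\begin{theorem}
\label{th:half}
Start the ramp network from rest.
\begin{enumerate}
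\item[(a)] If $\lambda<1/2$ and $M$ exceeds a constant depending only on $\lambda$ and $I$, then $R_\infty>1$ for every $N$.
\item[(b)] If $\lambda>1/2$ and $M>I/(1-\lambda)$, then for every sufficiently large $N$ there is a finite $T$ with $R_T<1$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:main}, the activity equations converge uniformly in time in case (a) and do not converge to the true distribution in case (b).

\begin{proof}
Let $X$ be the total activity, and let $X'$ be the same process with $M=\infty$. The law of $X'$ is negative binomial, with generating function
\[
\bar g(\zeta,t)=(1-\lambda c_t\zeta)^{-NI/\lambda},\qquad c_t=\frac{1-e^{-(1-\lambda)t}}{1-\lambda}.
\]

(a) Choose $1<r<r'<(1-\lambda)/\lambda$. In this paragraph the constants are independent of $M$, $N$ and $t$. We have $|\bar g|\ge e^{-CN}$ on $|\zeta|\le r$, and $\langle(1+r')^{X'}\rangle\le e^{CN}$. Couple the processes so that $X\le X'$. Then
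\[
\frac d{dt}\langle X'-X\rangle\le-(1-\lambda)\langle X'-X\rangle+\big\langle(NI+\lambda X'-NM)_+\big\rangle .
\]
The exponential moment bounds the last term by $e^{CN-cMN}$. The probability that $X\ne X'$ therefore obeys a bound of the same form. By H\"older's inequality, on $|\zeta|\le r$,
\[
|g-\bar g|\le2\big\langle(1+r)^{X'}1_{X\ne X'}\big\rangle\le e^{CN-cMN}.
\]
For large $M$ this is less than $|\bar g|$, so $R_\infty\ge r$.

(b) Let $g_N$ be the stationary generating function. The unnormalized stationary weights $\prod_{j<m}Nf(j/N)/m!$ equal those of $X'$ for $m\le N(M-I)/\lambda$, and are no larger beyond that point. For real $\zeta$ near $0$, the stationary law of $X'$ tilted by $(1+\zeta)^m$ concentrates in this range as $N\to\infty$, because $M>I/(1-\lambda)$. For such $\zeta$ it follows that
\begin{equation}
\frac1N\log g_N(\zeta)\to-\frac I\lambda\log\Big(1-\frac{\lambda\zeta}{1-\lambda}\Big).
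\label{eq:ld}
\end{equation}
Suppose $g_N$ had no zero in the open unit disc for infinitely many $N$. The functions $N^{-1}\log g_N$ would be analytic there, vanish at $0$, and have real part at most $M$. A subsequence would converge to a function analytic on the disc. But the right hand side of (\ref{eq:ld}) is singular at $\zeta=(1-\lambda)/\lambda<1$. So $g_N$ has a zero in the disc for all large $N$. By Hurwitz's theorem, so does $g(\cdot,t)$ for large $t$.
\end{proof}

One might hope to detect such a failure by comparing successive orders. Our second example shows that this test can mislead. It is the step gain with an absorbing state,
\[
F_i(n)=\frac bN\,1_{|n|\ge1},\qquad a_0=\sum_ia_i(0)>0 .
\]

\begin{theorem}
\label{th:false}
Let $a_0$ be sufficiently small, and let $b$ be sufficiently large depending on $a_0$. Then the first time $t_*$ at which $R(t_*)=1$ is finite, and there is $\tau>0$ with the following properties. For large $k$, equation (\ref{eq:closure}) has a solution on $[0,t_*+\tau]$, and each of its cumulants converges uniformly there as $k\to\infty$. The limits are the true cumulants on $[0,t_*]$. On $(t_*,t_*+\tau]$ the limit of $\sum_ia_i$ is strictly larger than the true mean total activity.
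\end{theorem}

The proof, in appendix~\ref{app:lock}, identifies the limit. At time $t_*$ two true zeros cross the unit circle. The corresponding zeros of $h_k$ cannot follow them and slide along the circle instead. From then on the probability of silence is replaced by whatever value keeps them there.

\section{Discussion}

Two questions about a truncated hierarchy should be kept apart. Buice, Cowan and Chow ask when a low order is accurate, and relate this to connectivity and to the distance from a bifurcation. We have asked when raising the order leads to the true dynamics. For saturating rates this is decided, apart from the boundary case $R_T=1$, by the zeros of a function of one complex variable, however many populations there are. Theorem~\ref{th:half} shows that the two questions have different answers, since convergence can fail in a stable network with arbitrarily many inputs per neuron. Conversely, Theorem~\ref{th:uniform} gives convergence in sparse networks, where no expansion in the inverse connectivity is available.

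Normal ordering is essential to these arguments. It places the silent state at the finite point $z=-\one$. In the variable $\log(1+z)$, which generates the ordinary cumulants, that point lies at infinity.

Several questions remain open. For gains that saturate only exponentially, such as the hyperbolic tangent, we have proved sufficient conditions for convergence but no counterpart of Theorem~\ref{th:main}(c). The false limit has been identified only for the step gain, and only for a short time after $t_*$. Theorem~\ref{th:resum} gives no rate, and the order it requires may grow with the network. A reweighting that converges uniformly in $N$ throughout the stable phase would be of practical value. Finally, our results concern truncation by cumulant order. They do not address the summability of the loop expansion of the path integral.

\appendix

\section{Estimates Uniform in the Network Size}
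\label{app:uniform}

We use a differential inequality for a norm of the connected functions, in the spirit of Brydges and Kennedy (1987).

Define $\phi_\theta(z)_j=(1-\theta_j)z_j-\theta_j$ and $\Delta_\theta H=H\circ\phi_\theta-H$. For rates of the form (\ref{eq:mix}) we have $\hat F_iH=\int H\circ\phi_\theta\,\mu_i(d\theta)$. Equation (\ref{eq:closure}) becomes
\begin{equation}
\partial_tW_k=-DW_k+\Pi_k\mathcal N(W_k),\qquad
\mathcal N(W)=\sum_iz_i\Phi_i,\qquad
\Phi_i=\int e^{\Delta_\theta W}\mu_i(d\theta).
\label{eq:N}
\end{equation}
For $s\ge1$ the norm $|\cdot|_s$ is submultiplicative and is not increased by $\Pi_k$. Nor is it increased by composition with $\phi_\theta$, since $(1-\theta_j)s+\theta_j\le s$. We also have
\[
\Delta_\theta H=-\int_0^1\sum_l\theta_l(1+z_l)\,(\partial_lH)\circ\phi_{u\theta}\,du,\qquad
\partial_j\Delta_\theta H=\Delta_\theta\partial_jH-\theta_j(\partial_jH)\circ\phi_\theta .
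\]
Consequently
\begin{equation}
|\Delta_\theta H|_s\le(1+s)\sum_l\theta_l|\partial_lH|_s,\qquad
|\partial_j\Delta_\theta H|_s\le(1+s)\sum_l\theta_l|\partial_l\partial_jH|_s+\theta_j|\partial_jH|_s .
\label{eq:delta}
\end{equation}
Finally, $s\sum_l|\partial_lH|_s=|DH|_s$.

\begin{proof}[Proof of Proposition~\ref{pr:poly}]
By compactness, $G$ has no zeros on a slightly larger polydisc. Hence $|W|_r$ is bounded on $[0,T]$, and $|W-\Pi_kW|_1=O(r^{-k})$. The map $\mathcal N$ is Lipschitz on bounded sets for $|\cdot|_1$, so $\Pi_kW$ solves (\ref{eq:N}) up to an error $O(r^{-k})$. Since $e^{-tD}$ and $\Pi_k$ are contractions, Gronwall's inequality gives both existence for large $k$ and the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
Write $\beta=\max_iF_i(0)$. We begin with $\kappa=1+2r$.

\emph{A bound on the cumulants.} Let $V_j=\partial_jW_k$. Then $\partial_tV_j=-V_j-DV_j+\Pi_{k-1}\partial_j\mathcal N(W_k)$, where
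\begin{equation}
\partial_j\mathcal N(W)=\Phi_j+\sum_iz_i\int e^{\Delta_\theta W}\,\partial_j\Delta_\theta W\,\mu_i(d\theta).
\label{eq:dN}
\end{equation}
Suppose that $|V_l|_r\le A$ for all $l$. Then $|\Delta_\theta W_k|_r\le(1+r)A|\theta|\le KA|\theta|$. Since $\mu_j$ has total mass $F_j(0)$, the bound on row sums gives
\begin{equation}
|\Phi_j|_r\le\beta+(1+r)\Lambda A .
\label{eq:Phi}
\end{equation}
By (\ref{eq:delta}) and the bound on column sums, the second term of (\ref{eq:dN}) has norm at most $(1+r)\Lambda|DV_j|_r+r\Lambda A$. So, for almost every $t$,
\[
\frac d{dt}|V_j|_r\le-|V_j|_r-\big(1-(1+r)\Lambda\big)|DV_j|_r+\beta+\kappa\Lambda A .
\]
By (\ref{eq:weak}) the norms $|V_j|_r$ never reach $A$, and the solution is global.

\emph{Comparison of two orders.} Let $k'>k$, $X=W_{k'}-W_k$ and $x=\max_l|\partial_lX|_1$. Then
\[
\big|e^{\Delta_\theta W_{k'}}-e^{\Delta_\theta W_k}\big|_1\le2|\theta|e^{2A|\theta|}x .
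\]
The change in (\ref{eq:dN}) has three parts. The change in $\Phi_j$ is at most $2\Lambda x$. The change in the factor $\partial_j\Delta_\theta W$ contributes at most $2\Lambda|D\partial_jX|_1+\Lambda x$. For the change in the exponential factor we use
\[
A|\theta|e^{2A|\theta|}\le\frac{e^{KA|\theta|}}{K-2},\qquad|D\partial_jW_{k'}|_1\le\frac A{r-1},
\]
which bound its contribution by
\[
\frac{2\Lambda x}{(K-2)A}\Big(\frac{2A}{r-1}+A\Big)=2(r-1)\Lambda x .
\]
The total is at most $\kappa\Lambda x+2\Lambda|D\partial_jX|_1$.

Now let $E=\Pi_kX$. The remainder $X-E$ is the part of $W_{k'}$ of degree above $k$. By the first step, both $|\partial_j(X-E)|_1$ and $|D\partial_j(X-E)|_1$ are at most $Ckr^{-k}$. Therefore
\[
\frac d{dt}|\partial_jE|_1\le-|\partial_jE|_1-(1-2\Lambda)|D\partial_jE|_1+\kappa\Lambda\max_l|\partial_lE|_1+Ckr^{-k}.
\]
Since $E=0$ initially and $2\Lambda<\kappa\Lambda<1$, we obtain $x\le Ckr^{-k}$ for all $t$ and all $k'>k$.

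\emph{Homogeneous networks.} Here we use the norm $[H]_s=\sum_m\sup_{u\le t}|H_m(u)|\,s^{|m|}$, which has all the properties of $|\cdot|_s$ listed before the proofs. The coefficient of $z^m$ in (\ref{eq:N}) relaxes at rate $|m|$, so
\[
[DW_k]_r\le r\sum_ia_i(0)+r\sum_i[\Phi_i]_r .
\]
By symmetry the left hand side equals $Nr[V_j]_r$ for every $j$. As long as $[V_j]_r\le A$, the bound (\ref{eq:Phi}) thus gives $[V_j]_r\le a_j(0)+\beta+(1+r)\Lambda A<A$. By continuity in $t$ this holds for all time. The same argument applied to $X$ gives $[\partial_jX]_1\le2\Lambda[\partial_jX]_1+Ar^{-k}$. Hence $x\le Cr^{-k}$.

\emph{Identification of the limit.} In both cases $W_k$ converges in $|\cdot|_1$, uniformly in $t$, to a solution $W_\infty$ of (\ref{eq:N}) without the projection. Then $e^{W_\infty}$ is a solution of (\ref{eq:G}) that is bounded in $|\cdot|_1$. By (\ref{eq:apriori}), so is $G$. The operator $\sum_iz_i\hat F_i$ is bounded in this norm, so Gronwall's inequality gives $e^{W_\infty}=G$.
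\end{proof}

\section{Motion of the Zeros and the False Limit}
\label{app:lock}

In this appendix each $F_i-b_i$ has finite support. By (\ref{eq:H}), a simple zero $\zeta_k(t)$ of $h_k$ moves according to
\begin{equation}
\frac d{dt}\log\zeta_k=1-\frac{S[G_k](\zeta_k\one)}{\zeta_k\,h_k'(\zeta_k)} .
\label{eq:move}
\end{equation}
Without the source, the motion is radial and outward.

Let $g_*$ be a real entire function whose only zeros in $|\zeta|\le r$ are two simple, nonreal, conjugate zeros in the interior. Let $\mathcal U$ be a sufficiently small neighborhood of $g_*$ in the supremum norm on this disc. Each real $h\in\mathcal U$ then has exactly one zero $\zeta(h)$ in the upper half of the disc, and $\zeta(h)$ is a Lipschitz function of $h$.

\begin{lemma}
\label{le:lock}
Fix $\eta>0$. Suppose that, during a time interval of bounded length, $H_k$ is uniformly bounded near $z=0$, $h_k\in\mathcal U$, and $\zeta_k=\zeta(h_k)$ satisfies $|\zeta_k|\le1-\eta$. Then for large $k$ the values of $\arg\zeta_k$ on that interval differ by at most $C/k$.
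\end{lemma}

\begin{proof}
Write $\log h_k=\log(1-\zeta/\zeta_k)+\log(1-\zeta/\bar\zeta_k)+\chi$, where $\chi$ is bounded on $|\zeta|\le r$. Put $x=-1/\zeta_k$. Then $|x|$ exceeds $\max(1,1/r)$ by a fixed amount, and (\ref{eq:key}) gives
\[
\log P_k(0,t)=w_k(-1,t)=-\frac2k\,\Re\frac{x^{k+1}}{x-1}+o\Big(\frac{|x|^k}k\Big).
\]
Let $\psi(t)$ be a continuous argument of $x^{k+1}/(x-1)$. When $\cos\psi\ge1/2$ we have $P_k(0,t)\le\exp(-c|x|^k/k)$. The coefficients of $W_k$ are at most $C^k$, so $|P_k(n,t)|\le C^kP_k(0,t)$ for each of the finitely many $n$ that enter $S$. At such times the source in (\ref{eq:move}) is $o(1/k)$, and therefore $|\dot\psi|\le C$.

Thus $\psi$ needs a time at least $c$ to cross each arc on which $\cos\psi\ge1/2$. Its range over the interval is therefore bounded. Since $\psi=-(k+1)\arg\zeta_k+O(1)$ up to an additive constant, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cum}]
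Suppose there is such a subsequence. The source $S[G_k]$ is a polynomial of some fixed degree $d$. By (\ref{eq:H}) and (\ref{eq:key}), $\int_0^tS[G_k]\,ds$ is determined by the cumulants of order at most $d$ on $[0,t]$, and it converges uniformly to $\int_0^tS[G]\,ds$. Integrating by parts in (\ref{eq:duhamel}) gives $H_k\to G$, locally uniformly in $z$ and $t$. Lemma~\ref{le:lock} now applies near each time of the given subinterval. It shows that the argument of the true zero is locally constant, contrary to hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:false}]
Put $p_k(t)=P_k(0,t)>0$ and $Y_k(t)=\int_0^tp_k\,ds$. For the step gain, $S[G_k]=-(b/N)\,p_k\sum_iz_i$. Integrating by parts in (\ref{eq:duhamel}) shows that, on compact sets, $H_k(\cdot,t)$ is a Lipschitz function of $Y_k$ restricted to $[0,t]$, in the supremum norm. We write $h^Y$ for the diagonal function determined in this way by a path $Y$. With $\omega(h)=-b/h'(\zeta(h))$, equation (\ref{eq:move}) becomes
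\begin{equation}
\frac d{dt}\log\zeta_k=1-\omega(h_k)\,p_k .
\label{eq:move2}
\end{equation}

\emph{The first crossing.} As $b\to\infty$, decay events before time $s/b$ become negligible. So $g(\zeta,s/b)$ converges, locally uniformly in $\zeta$ and $s$, to
\[
g_s(\zeta)=e^{-a_0}\big[1+e^{s\zeta}\big(e^{a_0(1+\zeta)}-1\big)\big].
\]
This function has no zeros when $s=0$. Rescaling $\zeta$ by $1/s$ shows that it has zeros tending to the origin as $s\to\infty$. Let $s_*$ be the first $s$ at which it has a zero on the unit circle. Such a zero is nonreal, because $g_s(\pm1)>0$.

On $\zeta=e^{i\vartheta}$ with $0<\vartheta<\pi$, the modulus of $e^{s\zeta}(e^{a_0(1+\zeta)}-1)$ has logarithmic derivative
\[
-s\sin\vartheta-\tfrac12\tan(\vartheta/2)+O(a_0)\sin\vartheta .
\]
The last term comes from $\log[(e^{a_0(1+\zeta)}-1)/(a_0(1+\zeta))]$, whose Taylor coefficients are real and $O(a_02^{-m})$. For small $a_0$ the derivative is negative. So there is exactly one zero on the upper half circle at $s=s_*$. At that zero,
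\[
g_s'=-e^{-a_0}\sigma,\qquad\frac d{ds}\log\zeta=-\frac1\sigma,\qquad
\sigma=s+\frac{a_0}{1-e^{-a_0(1+\zeta)}} .
\]
Here $\Re\sigma>0$ because $\Re(1+\zeta)>0$, and $\Im\sigma\ne0$ because $0<a_0\Im\zeta<\pi$. The zero is therefore simple and enters the disc.

By Hurwitz's theorem, $bt_*\to s_*$ as $b\to\infty$. For large $b$, the function $g_*=g(\cdot,t_*)$ has just one pair of simple zeros in some disc of radius $r>1$, and $g_*(-1)\,\omega(g_*)/b\to1/\sigma$. Fix a large $b$. We can then choose $\mathcal U$ so that
\begin{equation}
\Re\omega(h)\ge c,\qquad|\Im\omega(h)|\ge c,\qquad h(-1)\,\Re\omega(h)\ge1+c\qquad(h\in\mathcal U).
\label{eq:trans}
\end{equation}

\emph{The zeros cannot enter the disc.} Let $\tau$ be small and $\ell_k=\log|\zeta_k|$. Theorem~\ref{th:main}(a) applies on every interval $[0,t]$ with $t<t_*$. So for large $k$ we have $h_k\in\mathcal U$ and $0<\ell_k\le C\tau$ at time $t_*-\tau$. Follow the solution from that time for as long as $t\le t_*+\tau$, $h_k\in\mathcal U$, and $Y_k$ has increased by at most $1$.

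Consider an interval on which $|\zeta_k|\le1-\eta$. By (\ref{eq:move2}) and (\ref{eq:trans}), $\arg\zeta_k$ moves monotonically at speed at least $cp_k$. Lemma~\ref{le:lock} then shows that $\int p_k\le C/k$ over the interval, so $\ell_k$ falls by at most $C/k$ there. Since $\eta$ is arbitrary, $\ell_k\ge-o(1)$ throughout.

The real part of (\ref{eq:move2}) reads
\begin{equation}
\int_{t'}^t\Re\omega(h_k)\,dY_k=t-t'+\ell_k(t')-\ell_k(t).
\label{eq:balance}
\end{equation}
Taking $t'=t_*-\tau$ gives $Y_k(t)-Y_k(t_*-\tau)\le C\tau$. By (\ref{eq:duhamel}), $h_k$ stays within $C\tau+o(1)$ of $g_*$. For small $\tau$, therefore, $h_k$ does not leave $\mathcal U$ and the increase of $Y_k$ does not reach $1$. The coefficients of $W_k$ stay bounded, and the solution exists up to time $t_*+\tau$.

\emph{The zeros cannot move back out.} Fix $\eta>0$. Whenever $\ell_k\ge\eta$, the series for $\log h_k$ converges geometrically at $-1$, so $p_k=h_k(-1)+o(1)$. Then $\dot\ell_k<0$, by (\ref{eq:move2}) and (\ref{eq:trans}). Moreover $\ell_k(t_*-\eta)\le C\eta$ for large $k$. Hence $-o(1)\le\ell_k\le C\eta$ on $[t_*-\eta,t_*+\tau]$.

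Letting $\eta\to0$, we find that $\ell_k\to0$ uniformly on $[t_*,t_*+\tau]$. By (\ref{eq:balance}), $Y_k$ increases by at most $C\eta$ on $[t_*-\eta,t_*]$. So $Y_k$ converges uniformly on $[0,t_*]$ to its true value $\int_0^tP(0,s)\,ds$.

\emph{The limit.} By (\ref{eq:balance}), $Y_k(t)-Y_k(t')\le C(t-t')+o(1)$ for $t_*\le t'\le t\le t_*+\tau$. Every subsequence thus has a further subsequence that converges uniformly to a Lipschitz path $Y$. Passing to the limit in (\ref{eq:balance}) gives
\begin{equation}
\dot Y(t)=\frac1{\Re\omega\big(h^Y(\cdot,t)\big)},\qquad t_*<t\le t_*+\tau .
\label{eq:slide}
\end{equation}
The right hand side is a Lipschitz function of the past of $Y$, so Gronwall's inequality shows that the solution is unique. The whole sequence $Y_k$ therefore converges, and with it $H_k$ and every cumulant.

The limiting total activity $\bar a$ and the true mean total activity $a$ agree at $t_*$ and satisfy
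\[
\frac{d\bar a}{dt}=-\bar a+b\,(1-\dot Y),\qquad\frac{da}{dt}=-a+b\,\big(1-P(0,t)\big).
\]
By (\ref{eq:trans}) and (\ref{eq:slide}), $\dot Y\le h^Y(-1,t)/(1+c)$. Both $h^Y(-1,t)$ and $P(0,t)$ are within $C\tau$ of $g_*(-1)>0$. So $\dot Y<P(0,t)$ when $\tau$ is small, and $\bar a>a$ on $(t_*,t_*+\tau]$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Bressloff, P.~C. (2009). Stochastic neural field theory and the system-size expansion. \emph{SIAM J. Appl. Math.}, 70:1488--1521.

Brydges, D.~C. and Kennedy, T. (1987). Mayer expansions and the Hamilton-Jacobi equation. \emph{J. Stat. Phys.}, 48:19--49.

Buice, M.~A. and Cowan, J.~D. (2007). Field-theoretic approach to fluctuation effects in neural networks. \emph{Phys. Rev. E}, 75:051919.

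Buice, M.~A., Cowan, J.~D., and Chow, C.~C. (2010). Systematic fluctuation expansion for neural network activity equations. \emph{Neural Comput.}, 22:377--426. arXiv:0902.3925.

Goldobin, D.~S. and Dolmatova, A.~V. (2019). Ott-Antonsen ansatz is the only admissible truncation of a circular cumulant series. arXiv:1908.00230.

Grima, R. (2012). A study of the accuracy of moment-closure approximations for stochastic chemical kinetics. \emph{J. Chem. Phys.}, 136:154105.

Hairer, M. and Mattingly, J.~C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser.

Hardy, G.~H. (1949). \emph{Divergent Series}. Oxford University Press.

Kambly, D., Flindt, C., and B\"uttiker, M. (2011). Factorial cumulants reveal interactions in counting statistics. \emph{Phys. Rev. B}, 83:075432. arXiv:1012.0750.

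Kozik, E., Ferrero, M., and Georges, A. (2015). Nonexistence of the Luttinger-Ward functional and misleading convergence of skeleton diagrammatic series for Hubbard-like models. \emph{Phys. Rev. Lett.}, 114:156402.

Kruopis, J. (1986). Precision of approximation of the generalized binomial distribution by convolutions of Poisson measures. \emph{Lithuanian Math. J.}, 26:37--49.

Kuehn, C. (2016). Moment closure: a brief review. In \emph{Control of Self-Organizing Nonlinear Systems}, pages 253--271. Springer.

Milne, R.~K. and Westcott, M. (1993). Generalized multivariate Hermite distributions and related point processes. \emph{Ann. Inst. Statist. Math.}, 45:367--381.

Ocker, G.~K., Josi\'c, K., Shea-Brown, E., and Buice, M.~A. (2017). Linking structure and activity in nonlinear spiking networks. \emph{PLoS Comput. Biol.}, 13:e1005583. arXiv:1610.03828.

Paul, T., Pulvirenti, M., and Simonella, S. (2019). On the size of chaos in the mean field dynamics. \emph{Arch. Ration. Mech. Anal.}, 231:285--317.

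Schnoerr, D., Sanguinetti, G., and Grima, R. (2014). Validity conditions for moment closure approximations in stochastic chemical kinetics. \emph{J. Chem. Phys.}, 141:084103. arXiv:1407.8316.

Wilson, H.~R. and Cowan, J.~D. (1972). Excitatory and inhibitory interactions in localized populations of model neurons. \emph{Biophys. J.}, 12:1--24.

Yang, C.~N. and Lee, T.~D. (1952). Statistical theory of equations of state and phase transitions. I. Theory of condensation. \emph{Phys. Rev.}, 87:404--409.

\endgroup
\end{document}
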